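\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{The Limits of Auctions for Combinatorial Markets with Frictions:\\ A Dichotomy via Strong Unimodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far beyond substitutes an auction can go when buyers face payment frictions, such as taxes that depend on the buyer and the good. Without frictions, a Walrasian equilibrium can be found with polynomial communication for every unimodular demand type. With frictions, the boundary is \emph{strong} unimodularity. For every strongly unimodular type, we give an auction that finds an exact equilibrium in polynomially many rounds, without knowing the frictions. Conversely, suppose that a class of unimodular types contains strong substitutes, is closed under replacing a good by a bundle, and has one member that is not strongly unimodular. Then every protocol for this class needs exponential communication, and computing an equilibrium is PPAD-hard. Both lower bounds hold for buyers who demand intervals of goods on a line, under arbitrarily small linear taxes.

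The auction rests on a law of demand that survives all frictions. We show that this law characterizes strong unimodularity, as does contractibility of the set of equilibrium prices. The law takes the place of a convex potential, which we show need not exist even for unit-demand buyers. This answers an open problem of Oki and Sato.
\end{abstract}

\section{Introduction}

In markets with indivisible goods, the existence of a Walrasian equilibrium depends on the directions in which demand can change. Danilov, Koshevoy and Murota~\cite{DKM} and Baldwin and Klemperer~\cite{BK} showed that existence is guaranteed when these directions form a \emph{unimodular demand type}. Strong substitutes are one such type, and many others allow complementarities. When all buyers pay the posted prices, unimodularity also suffices for finding an equilibrium, because excess supply is the subgradient of a convex potential. This fact underlies the auctions for substitutes~\cite{GS,Aus}, their extensions to complements~\cite{SY} and to all unimodular types~\cite{FY}, and algorithms with polynomially many demand queries~\cite{PW}.

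Taxes, tariffs and commissions make the payment for a good depend on who buys it. Oki and Sato~\cite{OS} model these \emph{frictions} by a piecewise-linear payment function for each buyer and good. They give a finite ascending auction for strong substitutes, and they raise two questions. Does a convex potential govern markets with general frictions? Can auctions with frictions be extended beyond strong substitutes?

The answer to the first question is no. Our main result answers the second by locating the exact limit. A unimodular type is \emph{strongly unimodular} if every nonsingular square submatrix of its matrix of vectors can be permuted to triangular form~\cite{CHI,CR}. Examples include:
\begin{itemize}
\item \textbf{Substitutes}, and the two complementary groups of substitutes of Sun and Yang~\cite{SY}.
\item \textbf{Nested packages}, such as local, regional and national licenses.
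\item \textbf{Rows and columns of a grid}, such as one band in all regions or all bands in one region.
\end{itemize}
Intervals on a line are unimodular but not strongly unimodular. Nested packages and intervals are two classical tractable structures for package bidding~\cite{RPH}. We show that frictions separate them exponentially.

\subsection{Our Contributions}

Let $m$ be the number of goods and $\ell$ the bit length of the numbers describing the market.

\textbf{(1) An Auction for All Strongly Unimodular Types.} We find an exact equilibrium in $O(m^3\ell)$ rounds of anonymous item prices, followed by polynomially many tie-breaking queries (Theorem~\ref{thm:auction}). The payment functions may be private and may have any number of pieces. For strong substitutes, the output is the minimum equilibrium. Prices move in both directions, and the bound concerns rounds and communication. We do not bound the auctioneer's internal computation by a polynomial.

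\textbf{(2) Exponential Lower Bounds.} For intervals with any fixed positive bound on tax rates, every randomized protocol needs $2^{\Omega(m)}$ bits (Theorem~\ref{thm:interval}). Moreover, \emph{any} unimodular type that is not strongly unimodular yields a bound of $2^{\Omega(\sqrt m)}$ once it is combined with substitutes (Theorem~\ref{thm:maximal}). Both problems are also PPAD-hard. All quantities in the hard markets are polynomial in $m$, the frictions are public, and equilibria exist.

\textbf{(3) A Structural Characterization.} Strong unimodularity is equivalent to a law of demand that depends only on the signs of a price change. It is also equivalent to contractibility of the equilibrium price set under all frictions (Theorem~\ref{thm:structure}).

\textbf{(4) Nonexistence of a Convex Potential.} A market with two goods and four unit-demand buyers gives a negative answer to \cite[Problem~6.2]{OS} (Proposition~\ref{prop:potential}).

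\begin{table}[t]
\centering\small
\caption{Finding a Walrasian equilibrium from buyers' reports.}
\label{tab}
\begin{tabular}{llll}
\toprule
Literature & Demand type & Payments & Guarantee\\
\midrule
Ausubel~\cite{Aus} & Strong substitutes & Identity & Finite ascending auction\\
Fujishige and Yang~\cite{FY} & Unimodular & Identity & Finite auction\\
Oki and Sato~\cite{OS} & Strong substitutes & Piecewise-linear & Finite ascending auction\\
\midrule
This paper & Strongly unimodular & Piecewise-linear & Polynomially many rounds\\
This paper & Intervals & Linear, near identity & $2^{\Omega(m)}$ bits are necessary\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Comparison with Related Literature}

Table~\ref{tab} places our results among earlier auctions. The closest works are those of Oki and Sato~\cite{OS} and of Balkanski, En and Faenza~\cite{BEF}. Both assume substitutes and rely on matroid exchange properties. Our auction covers complementarities among arbitrarily many goods. The NP-hardness results in~\cite{BEF} use a utility that is not additive in the payments, and the PPAD-hardness of housing markets~\cite{LQT} uses general preferences over prices and houses. Our hard markets have quasi-linear utilities and linear taxes, and the communication bounds are unconditional.

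\subsection{Other Related Work}

Strongly unimodular matrices were studied by Crama, Hammer and Ibaraki~\cite{CHI} and by Conforti and Rao~\cite{CR}. The determinant calculation in Lemma~\ref{lem:cert} comes from the theory of chemical reaction networks. There, Banaji, Donnell and Baigent~\cite{BDB} combine it with the Gale--Nikaido theorem to exclude multiple steady states. Choosing each query by a fixed-point argument is an idea of Chen, Li and Yannakakis~\cite{CLY}, developed through centerpoints by Haslebacher et al.~\cite{HLSW}. Those works concern contractions in a norm, whereas we use a law of demand.

Nisan and Segal~\cite{NS} established communication as a measure of the difficulty of combinatorial auctions. For divisible goods, taxes are known to cause disconnected equilibria~\cite{CRV}, and one non-monotone market is known to generate PPAD-hardness~\cite{CPY}. Our lower bounds follow the same general plan as the latter result. They end with a reduction from a fixed-point problem of Ganor, Karthik and P\'alv\"olgyi~\cite{GKP}.

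\subsubsection*{Organization of the Paper}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:auction} gives the auction, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:pot} the counterexample on potentials. Section~\ref{sec:end} lists open questions. Three polyhedral lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

Let $M=\{1,\dots,m\}$ be the set of goods. We write $e_j$ for a unit vector, $\chi_Y$ for the indicator vector of $Y\subseteq M$, and $\circ$ for the componentwise product. A vector $\psi$ \emph{conforms} to $d$ if $\psi_jd_j>0$ whenever $\psi_j\ne0$.

\subsection{Our Model}

A \emph{demand type} is a finite set $\cD=-\cD$ of nonzero integer vectors. We always assume that it contains the unit vectors, and we identify it with the matrix having these vectors as columns. It is \emph{unimodular} if every square submatrix has determinant $0$ or $\pm1$. A \emph{$\cD$-polytope} is a polytope with integer vertices whose edges are parallel to vectors of $\cD$. Minkowski sums of $\cD$-polytopes are $\cD$-polytopes.

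There are $n$ buyers. As in~\cite{BK}, buyer $i$ has a valuation $v_i$ on a finite set $X_i\subset\Z^M$, where negative quantities are sales. The valuation is \emph{of type $\cD$} if, for every $\pi\in\R^M$, the maximizers of $v_i(x)-\pi\cdot x$ are exactly the integer points of a $\cD$-polytope. These polytopes subdivide $\conv X_i$, which is therefore a $\cD$-polytope too. The \emph{strong substitutes type} consists of the vectors $\pm e_j$ and $e_j-e_k$; all M$^\natural$-concave valuations have this type~\cite{Mur}. The \emph{interval type} consists of the vectors $\pm\chi_{\{j,\dots,k\}}$ with $j\le k$.

Buyer $i$ pays $q_{ij}(p_j)$ for each unit of good $j$. Here $q_{ij}:\R\to\R$ is continuous, strictly increasing and piecewise linear with finitely many pieces. Her demand set is
\[
D_i(p)=\argmax_{x\in X_i}\Bigl\{v_i(x)-\sum_{j}q_{ij}(p_j)x_j\Bigr\}.
\]
A \emph{market of type $\cD$} consists of such buyers and a supply $s\in\Z^M$ in the interior of $\sum_i\conv X_i$. A \emph{Walrasian equilibrium} is a price vector $p$ together with bundles $x_i\in D_i(p)$ that sum to $s$.

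This includes the model of~\cite{OS} with positive supplies. There $n\ge2$ and $X_i=[0,s]\cap\Z^M$, so $s$ is interior. Valuations there are monotone, so extending the payment functions to negative prices creates no new equilibrium.

A market has \emph{bit length} $\ell$ if all quantities, values, breakpoints, slopes and intercepts are ratios of integers of absolute value at most $2^\ell$. In a communication protocol, $\cD$, $s$ and $\ell$ are public, each buyer knows her own valuation and payment functions, and everyone sees all messages.

\subsection{Strong Unimodularity}

\begin{definition}
A unimodular type is \emph{strongly unimodular} if the determinant of every nonsingular square submatrix has exactly one nonzero term in its expansion over permutations. Equivalently, every such submatrix can be permuted to triangular form.
\end{definition}

\begin{example}
The following types are strongly unimodular:
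\begin{itemize}
\item[(i)] unimodular types whose vectors have at most two nonzero entries;
\item[(ii)] unimodular types in which each good occurs in at most two non-unit vectors, up to sign;
\item[(iii)] the vectors $\pm\chi_Y$, where $Y$ ranges over a laminar family containing the singletons.
\end{itemize}
By induction, it suffices to find a row or column with one nonzero entry in each nonsingular submatrix. For (i) and (ii), note that a matrix with exactly two entries $\pm1$ in every column, or in every row, has even determinant. For (iii), the rows that meet a column of minimal support are equal, so there is only one of them.
\end{example}

Let $\cD_1$ and $\cD_2$ be types on disjoint sets of goods. Let $b\in\cD_1$, and let $j$ be a good of $\cD_2$. \emph{Replacing the good $j$ by the bundle $b$} gives the type
\[
\{(w,0):w\in\cD_1\}\cup\{(w_jb,\,w_{-j}):w\in\cD_2\}.
\]
This is the 2-sum of matrices, which preserves both unimodularity and strong unimodularity~\cite{PP}. We call a class of unimodular types \emph{closed} if it contains all strong substitutes types and is closed under this operation and under renaming goods. The strongly unimodular types form a closed class.

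\subsection{Excess Demand}

From now on, $\cD$ is unimodular. Define the $\cD$-polytope
\[
Z(p)=\sum_i\conv D_i(p)-s.
\]
The correspondence $Z$ has a closed graph. The next lemma is the standard integrality argument of~\cite{DKM,BK}.

\begin{lemma}\label{lem:int}
Every vertex of $\{(x_i)_i: x_i\in\conv D_i(p),\ \sum_ix_i=s\}$ is an equilibrium allocation. Hence $p$ is an equilibrium price vector if and only if $0\in Z(p)$.
\end{lemma}

We break ties with the vector $\zeta=(2^{-1},\dots,2^{-m})$.

\begin{lemma}\label{lem:poly}
Let $P$ be a $\cD$-polytope and let $\|\xi\|_1<1$.
{\rm(i)} If $\xi\in P$, then $0\in P$.
{\rm(ii)} If $0$ is interior to $P$, then so is $\xi$.
{\rm(iii)} If $\zeta\in P$, then $\zeta$ is interior to $P$.
\end{lemma}

\begin{lemma}\label{lem:path}
Let $v$ be of type $\cD$. Let $x$ maximize $v(y)-\pi\cdot y$, and let $x'$ maximize $v(y)-\pi'\cdot y$. Then $x'-x$ is a nonnegative combination of vectors $w\in\cD$ with $(\pi'-\pi)\cdot w\le0$.
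\end{lemma}

We also use a standard consequence of Kakutani's theorem.

\begin{fact}\label{fact:kak}
Let $P$ be nonempty, compact and convex. Let $Y$ be a bounded correspondence on $P$ with a closed graph and nonempty convex values. Then there are $p\in P$ and $y\in Y(p)$ such that $p$ maximizes $y\cdot p'$ over $p'\in P$.
\end{fact}

\section{An Auction for Strongly Unimodular Types}\label{sec:auction}

\subsection{Overview of the Mechanism}

We will show that exactly one price vector $p^*$ satisfies $\zeta\in Z(p^*)$. It is an equilibrium price vector, and it lies in a finite set $C_0$ that depends only on $m$ and $\ell$. Algorithm~\ref{alg} eliminates the other members of $C_0$. It uses a map $\Psi$, constructed below, that depends only on $\cD$ and $\ell$. A \emph{tie-breaking query} asks buyer $i$ to maximize a given linear function over $D_i(p)$.

\begin{algorithm}[h]
\caption{\textsc{Elimination Auction}}\label{alg}
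\begin{algorithmic}[1]
\STATE Set $C:=C_0$.
\WHILE{$|C|\ge2(m+1)$}
\STATE Announce a price vector $p$ that is balanced for $C$ (Lemma~\ref{lem:balance}).
\STATE Each buyer reports any one bundle $x_i\in D_i(p)$. Set $z:=\sum_ix_i-s$.
\STATE Delete from $C$ every $c\ne p$ with $\Psi(c-p)\cdot(z-\zeta)\le0$.
\ENDWHILE
\STATE Using tie-breaking queries, find the $c\in C$ with $\zeta\in Z(c)$ and an equilibrium allocation at $c$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:auction}
In every market of a strongly unimodular type, Algorithm~\ref{alg} finds a Walrasian equilibrium with $O(m^3\ell)$ rounds and $\poly(n,m,\ell)$ tie-breaking queries. In particular, $\poly(n,m,\ell)$ bits of communication suffice. For strong substitutes, it returns the minimum equilibrium price vector.
\end{theorem}

Given $d\in\R^M$, call $w\in\cD$ \emph{mixed} if $w\circ d$ has both a positive and a negative entry. When prices move by $d$, frictions can make a mixed vector cheaper for one buyer and dearer for another. A law of demand valid for all frictions must therefore give mixed vectors zero weight. This is possible exactly for strongly unimodular types.

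\begin{theorem}\label{thm:structure}
For a unimodular type $\cD$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\cD$ is strongly unimodular.
\item[\rm(b)] For every $d\ne0$, some $\psi\neq0$ conforms to $d$ and is orthogonal to all mixed vectors.
\item[\rm(c)] In every market of type $\cD$, the set of equilibrium price vectors is nonempty and contractible.
\end{itemize}
\end{theorem}

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c) in this section, and (c)$\Rightarrow$(a) in Section~\ref{sec:warm}.

\subsection{A Law of Demand under Frictions}

\begin{lemma}\label{lem:cert}
Condition {\rm(a)} implies condition {\rm(b)}.
\end{lemma}

\begin{proof}
Delete the rows with $d_j=0$ and negate those with $d_j<0$. Let $A$ consist of the mixed columns, each of which now has entries of both signs. We need $y\ge0$ with $y\ne0$ and $y^\top A=0$. If there is none, Gordan's theorem gives $x$ such that all entries of $Ax$ are positive. Put $\Delta=\operatorname{diag}(Ax)$.

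Since every column has both signs, there is a matrix $\tilde A$ with the sign pattern of $A$ and with $\tilde A^\top\ones=-x$. Then $(\Delta+A\tilde A^\top)\ones=0$. On the other hand,
\[
\Delta+A\tilde A^\top=[\,I\ \ A\,]\,[\,\Delta\ \ \tilde A\,]^\top .
\]
A nonzero maximal minor of $[\,I\ A\,]$ has only one nonzero term, so the corresponding minor of $[\,\Delta\ \tilde A\,]$ has the same sign. The Cauchy--Binet formula gives $\det(\Delta+A\tilde A^\top)\ge\det\Delta>0$, a contradiction.
\end{proof}

For the rest of this section, assume (b). Let all slopes of the payment functions lie in $[1/\Lambda,\Lambda]$; in Algorithm~\ref{alg} we take $\Lambda=2^\ell$. The slope bound lets us choose $\psi$ continuously.

\begin{proposition}\label{prop:law}
There is a continuous, positively homogeneous map $\Psi:\R^M\to\R^M$, depending only on $\cD$ and $\Lambda$, such that:
\begin{itemize}
\item[\rm(i)] $\Psi(d)$ conforms to $d$, and $\Psi(d)\ne0$ for $d\ne0$;
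\item[\rm(ii)] $\Psi(p'-p)\cdot(x'-x)\le0$ for all $i$, $x\in D_i(p)$ and $x'\in D_i(p')$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:law}
\Psi(p'-p)\cdot(z'-z)\le0\qquad(z\in Z(p),\ z'\in Z(p')).
\end{equation}
\end{proposition}

\begin{proof}
Define
\[
\cD^-(d)=\{w\in\cD:(a\circ d)\cdot w\le0\text{ for some }a\in[1/\Lambda,\Lambda]^M\}.
\]
Fix $d\neq0$ and take $\psi$ from (b). If $\psi\cdot w>0$, then $w\circ d$ has a positive entry and $w$ is not mixed, so $w\notin\cD^-(d)$. Thus
\begin{equation}\label{eq:cone}
\psi\cdot d>0,\qquad \psi\cdot w\le0\quad(w\in\cD^-(d)).
\end{equation}
For each $w$, the condition $w\notin\cD^-(d)$ is open in $d$. Hence the same $\psi$ satisfies \eqref{eq:cone} throughout a neighborhood of $d$. The conditions \eqref{eq:cone} are convex in $\psi$, so a partition of unity on the unit sphere gives a continuous $\Psi$ satisfying them. Extend it homogeneously, with $\Psi(0)=0$.

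We have $e_j\in\cD^-(d)$ if $d_j\le0$, and $-e_j\in\cD^-(d)$ if $d_j\ge0$. This proves (i). Between $p$ and $p'$, a buyer's unit payments change by $a\circ(p'-p)$ for some $a\in[1/\Lambda,\Lambda]^M$. By Lemma~\ref{lem:path}, $x'-x$ lies in the cone generated by $\cD^-(p'-p)$. This proves (ii).
\end{proof}

\subsection{The Set of Equilibrium Prices}

\begin{lemma}\label{lem:exist}
There is $\rho>0$ with the following property. For every continuous $\xi:\R^M\to\{y:\|y\|_1<1\}$, the inclusion $\xi(p)\in Z(p)$ has a solution, and every solution satisfies $\|p\|_2<\rho$.
\end{lemma}

\begin{proof}
We claim that if $\|p\|_2$ is large, there are no $z\in Z(p)$, $\|y\|_1<1$ and $\mu\ge0$ with $z-y=\mu p$. Otherwise, take a sequence of such prices $p^k$ with $\|p^k\|_2\to\infty$. We may assume that $p^k/\|p^k\|_2\to d$ and that each $D_i(p^k)$ is independent of $k$.

Every vertex $x'$ of $\conv X_i$ is demanded at some price $p'$. For $x\in D_i(p^k)$ we have $\Psi(p^k-p')\cdot(x-x')\le0$. Dividing by $\|p^k\|_2$ and taking the limit gives $\Psi(d)\cdot(x-x')\le0$. Hence every $z\in Z(p^k)$ minimizes $\Psi(d)\cdot z$ over $\Omega=\sum_i\conv X_i-s$. For large $k$ we have $\Psi(d)\cdot p^k>0$, and so $\Psi(d)\cdot y\le\Psi(d)\cdot z$. But $y$ is interior to $\Omega$ by Lemma~\ref{lem:poly}(ii). This proves the claim.

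The case $\mu=0$ bounds the solutions. For existence, apply Fact~\ref{fact:kak} to $Z(p)-\xi(p)$ on a large ball. The resulting vector is either zero or a positive multiple of a boundary point $p$, and the claim excludes the latter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}, {\rm(b)}$\Rightarrow${\rm(c)}]
For $y\in\R^M$, let $\xi_y(p)_j=\tanh(p_j-y_j)/m$. Suppose that $p\ne p'$ both solve $\xi_y(p)\in Z(p)$. The vector $\xi_y(p')-\xi_y(p)$ has the same signs as $p'-p$, so its product with $\Psi(p'-p)$ is positive. This contradicts \eqref{eq:law}.

By Lemma~\ref{lem:exist}, there is therefore a unique solution $J(y)$. The map $J$ is bounded and has a closed graph, so it is continuous. Its values are equilibrium price vectors by Lemmas~\ref{lem:poly}(i) and~\ref{lem:int}, and it fixes every equilibrium price vector. Thus the set of these vectors is a retract of $\R^M$.
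\end{proof}

\begin{lemma}\label{lem:target}
Exactly one $p^*$ satisfies $\zeta\in Z(p^*)$. It is an equilibrium price vector, and
\begin{equation}\label{eq:strict}
\Psi(p^*-p)\cdot(z-\zeta)>0\qquad(p\ne p^*,\ z\in Z(p)).
\end{equation}
Moreover, $p^*$ belongs to a set $C_0$ of $2^{O(m^2\ell)}$ rational vectors of polynomial encoding length, which depends only on $m$ and $\ell$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:exist} gives $p^*$. By Lemma~\ref{lem:poly}, $0\in Z(p^*)$ and $\zeta$ is interior to $Z(p^*)$. Applying \eqref{eq:law} with $z'=\zeta+\varepsilon\Psi(p^*-p)$, for small $\varepsilon>0$, gives \eqref{eq:strict}. Uniqueness follows.

For each $q_{ij}$, fix a closed linear piece that contains $p_j^*$. Consider the price vectors that lie in all these pieces and at which, for each $i$, every bundle of $D_i(p^*)$ is still optimal. They form a polyhedron, and each of them satisfies $\zeta\in Z(p)$. So this polyhedron is $\{p^*\}$, and $m$ of its constraints determine $p^*$ as equations. A constraint is specified by a good and a breakpoint, or by two bundles, two values, $m$ slopes and $m$ intercepts. This takes $O(m\ell)$ bits. Let $C_0$ consist of the solutions of all nonsingular systems of $m$ equations of this form.
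\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:balance}
For every finite nonempty $C\subset\R^M$ there is a \emph{balanced} price vector $p$: for each $y\in\R^M$, at least $|C|/(m+1)$ members $c\in C$ satisfy $\Psi(c-p)\cdot y\le0$.
\end{lemma}

\begin{proof}
Call $C'\subseteq C$ large if $|C'|>m|C|/(m+1)$, and set
\[
Y(p)=\bigcap_{C'\text{ large}}\conv\{\Psi(c-p):c\in C'\}.
\]
Any $m+1$ large sets have a common member, so $Y(p)\ne\emptyset$ by Helly's theorem. The graph of $Y$ is closed because $\Psi$ is continuous. Apply Fact~\ref{fact:kak} on a box containing $C$, obtaining $p$ and $g\in Y(p)$.

If $g_j>0$, then $p_j$ is at the upper end of its range. Then $\Psi(c-p)_j\le0$ for all $c\in C$, which gives $g_j\le0$, a contradiction. The case $g_j<0$ is symmetric. Hence $0\in Y(p)$, and the set $\{c:\Psi(c-p)\cdot y>0\}$ cannot be large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:auction}]
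By \eqref{eq:strict}, $p^*$ is never deleted. Each round deletes at least $|C|/(m+1)-1\ge|C|/(2m+2)$ candidates. The number of rounds is therefore $O(m\log|C_0|)=O(m^3\ell)$. Each announced price is determined by the earlier reports, so only the reports need to be communicated.

For Line~7 we use the polynomial equivalence of optimization and separation for rational polytopes of known vertex complexity, which also yields a vertex~\cite[Chapter~6]{GLS}. Tie-breaking queries optimize over each $\conv D_i(c)$, and hence over $Z(c)$. Polynomially many of them decide whether $\zeta\in Z(c)$ for each remaining candidate, which identifies $p^*$. They also let us separate over the polytope in Lemma~\ref{lem:int}, and so find one of its vertices.

Finally, let $\cD$ be the strong substitutes type, let $p$ be any equilibrium price vector, and put $Y=\{j:p_j^*>p_j\}$. Every $w\in\cD^-(p^*-p)$ satisfies $\chi_Y\cdot w\le0$. Since $0\in Z(p)$ and $\zeta\in Z(p^*)$, Lemma~\ref{lem:path} gives $\chi_Y\cdot\zeta\le0$. Thus $Y=\emptyset$.
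\end{proof}

\begin{remark}
Without frictions, $\Psi(d)=d$ has the properties in Proposition~\ref{prop:law} for every type. The bounds of Theorem~\ref{thm:auction} then hold for all unimodular types. The lower bounds below are therefore caused by the frictions.
\end{remark}

\section{Lower Bounds beyond Strong Unimodularity}\label{sec:lower}

A \emph{simple buyer} trades integer multiples $xw$ of one vector $w\in\cD$. She has a range $|x|\le U$ and a valuation that is concave in $x$.

\begin{theorem}\label{thm:interval}
Fix a rational $\tau>0$. Consider markets of the interval type whose payment functions are linear with slopes in $[1,1+\tau]$, and whose quantities are bounded by a polynomial in $m$. Every bounded-error randomized protocol that finds an equilibrium price vector in all such markets that have one needs $2^{\Omega(m)}$ bits. This holds even if everything except two valuations is public. Finding such a vector is also PPAD-hard when all buyers are simple and are described explicitly.
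\end{theorem}

\begin{theorem}\label{thm:maximal}
Suppose that a closed class contains a type that is not strongly unimodular. Then the conclusions of Theorem~\ref{thm:interval} hold for this class, with slopes from a fixed finite set and with the bound $2^{\Omega(\sqrt m)}$ for infinitely many $m$. Hence a closed class admits a protocol with $\poly(n,m,\ell)$ communication if and only if all its members are strongly unimodular.
\end{theorem}

The proof has three steps. We first produce upward-sloping demand, then any linear excess demand function, and finally enough nonlinear functions to encode a fixed-point problem.

Our markets use negative quantities and prices for convenience. Translating the sets $X_i$ and the supply makes the quantities nonnegative. Adding $\kappa\sum_jq_{ij}(1)x_j$ to each $v_i$ raises all equilibrium prices by $\kappa$.

\subsection{Warm-Up: Upward-Sloping Demand}\label{sec:warm}

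\begin{example}
Three simple buyers trade $w_1=(1,1,0)$, $w_2=(0,1,1)$ and $w_3=(1,1,1)$. The third pays $3p_2$ for good~2, and there are no other frictions. If their trades in goods 1 and 3 cancel, their total trade is $x(w_1+w_2-w_3)=xe_2$. Suppose that the last two have zero valuations and are strictly inside their ranges. Then $p_2+p_3=0=p_1+3p_2+p_3$, so the first buyer pays $p_1+p_2=-p_2$ per unit. The group buys more of good~2 as its price rises.
\end{example}

Every failure of strong unimodularity has this effect. In the next lemma and in Section~\ref{sec:linear}, demand sets are replaced by their convex hulls.

\begin{lemma}\label{lem:invert}
Let $\cD$ be unimodular but not strongly unimodular. There are a good $j$ and a rational $\gamma>0$ with the following property. For every integer $U\ge1$ and concave $f$ on $\{-U,\dots,U\}$, there is a group of $m$ simple buyers whose total demand can equal $xe_j$, at some price vector with $p_j=\pi$, if and only if
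\begin{equation}\label{eq:invert}
x\in\conv\argmax_y\{f(y)+\gamma\pi y\}.
\end{equation}
This price vector is determined by $\pi$. The buyers' vectors span $\R^M$, their ranges are $O(U)$, and their payment functions are linear and depend only on $\cD$.
\end{lemma}

\begin{proof}
Let $B$ be a smallest nonsingular submatrix whose determinant has more than one nonzero term. Let $R$ be its set of rows and $T\subseteq\cD$ its set of columns. The nonzero terms are $\pm1$ and sum to $\pm1$, so one of them has sign opposite to $\det B$. Multiplying its entries by a large integer gives a matrix $\tilde B$ with the sign pattern of $B$ and with $\det\tilde B\det B<0$.

Choose $j\in R$ and $t\in T$ with $(B^{-1})_{tj}\ne0$. After negating column $t$ in both matrices if necessary, this entry is $1$. The complementary minor of $B$ is nonzero, so by minimality it has one nonzero term. It therefore keeps its sign in $\tilde B$. Hence $\gamma:=-1/(\tilde B^{-1})_{tj}$ is positive.

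Create a simple buyer for each $w\in T$. Her slope for good $k$ is $|\tilde B_{kw}|$ if $k\in R$ and $w_k\ne0$, and is $1$ otherwise. Buyer $t$ has range $U$ and valuation $f$. The others have range $U+1$ and valuation zero. For each $k\notin R$, add a frictionless simple buyer for $e_k$ with valuation zero and range $|T|(U+1)+1$.

Suppose that the total demand is $xe_j$. The added buyers are strictly inside their ranges, so $p_k=0$ for $k\notin R$. The multiples traded by the buyers in $T$ form the vector $xB^{-1}e_j$, and $B^{-1}e_j$ has entries in $\{0,\pm1\}$. Thus buyer $t$ trades $x$, and the others are strictly inside their ranges. Their unit costs must vanish, so $\tilde B^\top p_R=\theta e_t$, where $\theta$ is the unit cost of buyer $t$. This gives $\pi=\theta(\tilde B^{-1})_{tj}$, that is, $\theta=-\gamma\pi$. Hence \eqref{eq:invert} holds and $p$ is determined. Conversely, if \eqref{eq:invert} holds, then these trades are optimal at these prices.
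\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}, {\rm(c)}$\Rightarrow${\rm(a)}]
Suppose that (a) fails, and use Lemma~\ref{lem:invert} with $U=1$ and $f=0$. The group demands $\operatorname{sign}(\pi)$ units of good $j$ for $\pi\ne0$, and any amount in $[-1,1]$ for $\pi=0$. Add a frictionless simple buyer for $e_j$ with range $2$ and valuation $-|x|$, and put $s=0$. She demands $0$ if $|\pi|<1$ and $-2\operatorname{sign}(\pi)$ if $|\pi|>1$. At $|\pi|=1$ she accepts any amount between these two. The market therefore has exactly three equilibrium price vectors, given by $\pi=-1,0,1$.
\end{proof}

\subsection{Arbitrary Linear Demand}\label{sec:linear}

Fix $r$ \emph{main} goods, a rational $r\times r$ matrix $A$ and an integer $K\ge1$. A \emph{linear block for $A$} is a group of simple buyers who trade the main goods and some \emph{auxiliary} goods, subject to two requirements.
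\begin{itemize}
\item Their vectors, restricted to the auxiliary goods, span all auxiliary coordinates.
\item For $p\in[-K,K]^r$, let $Y(p)$ be the set of total demands that vanish on the auxiliary goods and occur at some extension of $p$ to these goods. Then $Y$ has a closed graph and nonempty convex values, and $\|y-Ap\|_\infty\le2r^2$ for all $y\in Y(p)$.
\end{itemize}

\begin{lemma}\label{lem:linear}
Linear blocks exist in the setting of Theorem~\ref{thm:interval}, with $O(r)$ goods and buyers. They also exist in the setting of Theorem~\ref{thm:maximal}, with $O(r^2)$ goods and buyers and with a type that contains the strong substitutes type on the main goods. In both cases, all ranges are polynomial in $r$, $K$ and $\max|A_{kj}|$.
\end{lemma}

\begin{proof}
\emph{Closed classes.} Start with the strong substitutes type on the main goods. Let $b$ be one of its vectors, let $a\in\{1,2\}^r$, and put $\pi=(a\circ b)\cdot p$. For any rational $c\ne0$, we realize a demand $xb$ with $|x-c\pi|\le1/2$, using the range $U=\lceil3K|c|\rceil+1$.

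If $c<0$, use a simple buyer for $b$ with slopes $a$ and valuation $x^2/(2c)$. If $c>0$, take a fresh copy of a fixed member of the class that is not strongly unimodular. Apply Lemma~\ref{lem:invert} with $f(x)=-\gamma x^2/(2c)$, and replace its distinguished good by $b$. A buyer whose slope for that good was $\alpha$ now has slopes $\alpha a$ for the main goods. In both cases, $x$ ranges over the convex hull of the integers nearest to $c\pi$.

A diagonal term $cp_je_j$ needs one such group. An off-diagonal term needs three, because
\[
cp_je_k=c(p_k-p_j)(e_k-e_j)-c(p_k-2p_j)(e_k-e_j)+cp_je_j .
\]
Summing over the entries of $A$ gives a block with error at most $3r^2/2$.

\emph{Intervals.} Let $h=\lceil2/\tau\rceil$. Place the main goods consecutively on a line, with $r(h+1)$ auxiliary goods on each side. View goods as segments, and call the outer end of an auxiliary good a \emph{free point}.

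For each main good $k$, choose points $g_0,\dots,g_{2h+3}$ as follows. The points $g_0$ and $g_{2h+3}$ are the left and right ends of $k$. The others are free points used for no other main good, on the right for odd indices and on the left for even indices. Let $I_i$ be the interval between $g_i$ and $g_{i+1}$. Then
\begin{equation}\label{eq:zigzag}
\sum_{i=0}^{2h+2}(-1)^i\chi_{I_i}=e_k,
\end{equation}
and each of $I_1,\dots,I_{2h}$ contains all the main goods.

Let $c=1+\lceil\max|A_{kj}|\rceil$ and $U=rcK+1$. Create a simple buyer for each $I_i$. Buyer $0$ has range $U$ and valuation $-x^2/(2c)$. The others have range $U+1$ and valuation zero. Put $\delta_j=-A_{kj}/c-(e_k)_j$, so that $|\delta_j|\le2$. For $1\le i\le2h$, buyer $i$ has slope $1+|\delta_j|/h\le1+\tau$ for each main good $j$ with $(-1)^i\delta_j>0$. All other slopes are $1$.

Suppose that the total demand of all these groups vanishes on the auxiliary goods. Only $I_{i-1}$ and $I_i$ end at the free point $g_i$, and they lie on the same side of it. Hence the multiples traded satisfy $x_i=(-1)^ix_0$, and the group for $k$ trades $x_0e_k$. The buyers $i\ge1$ are strictly inside their ranges, so their unit costs vanish. By \eqref{eq:zigzag}, the unit cost of buyer $0$ is then
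\[
p_k+\sum_j\delta_jp_j=-(Ap)_k/c .
\]
Thus $x_0$ lies in the convex hull of the integers nearest to $(Ap)_k$.

Conversely, the auxiliary prices can give arbitrary values to the cumulative prices at the free points. Choosing these values in the order $g_{2h+2},\dots,g_1$ makes the unit cost of every buyer $i\ge1$ zero. So every such $x_0$ occurs. Finally, each of $I_0,\dots,I_{2h+1}$ introduces one new free endpoint, which gives the spanning requirement.
\end{proof}

\subsection{Encoding a Function in One Valuation}

We use the following form of discrete conjugacy~\cite[Chapter~7 and Theorem~8.12]{Mur}.

\begin{fact}\label{fact:conj}
Let $V:\Z^r\to\Z$ satisfy $V(p+a+a')+V(p)\le V(p+a)+V(p+a')$ for all $p$ and all distinct $a,a'\in\{e_1,\dots,e_r,-\ones\}$. Then $V$ is L$^\natural$-convex. If $v(x)=\min_{p\in\Z^r}\{V(p)+p\cdot x\}$ is finite on $\Z^r$, then its restriction to any box is M$^\natural$-concave.
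\end{fact}

Call $\Gamma:\R^r\to\R$ \emph{$H$-smooth} if it is twice continuously differentiable, and if $\Gamma$ and its first and second partial derivatives are bounded in absolute value by the positive integer $H$.

\begin{lemma}\label{lem:buyer}
Given $r$ and $H$, there are an integer matrix $Q$ and a number $\eta$, bounded by $\poly(r,H)$, with the following property. For every $H$-smooth $\Gamma$ and integer $K\ge1$, there is a strong substitutes valuation whose frictionless demand satisfies
\[
\|x-K\nabla\Gamma(p/K)+Qp\|_\infty\le\eta\qquad(\|p\|_\infty\le K,\ x\in D(p)).
\]
Its domain is symmetric about $0$ and independent of $\Gamma$. Its quantities and values are integers bounded by $\poly(r,H,K)$. The same statement holds for the interval type.
\end{lemma}

\begin{proof}
Put $c=rH+2$ and $Q=c\bigl((r+1)I-\ones\ones^\top\bigr)$, and define
\[
\Phi(p)=\tfrac12p^\top Qp-K^2\Gamma(p/K).
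\]
For $a,a'$ as in Fact~\ref{fact:conj}, we have $a^\top Qa'=-c$, and hence $a^\top\nabla^2\Phi\,a'\le-2$ everywhere. So $V=\lfloor\Phi\rfloor$ satisfies the hypothesis of Fact~\ref{fact:conj}. The eigenvalues of $\nabla^2\Phi$ lie in $[2,\nu]$, where $\nu=c(r+2)$. In particular, $v$ is finite. Restrict it to $[-U,U]^r$ with $U=KH+2cr^2K+1$.

Let $\bar v(x)=\min_{p\in\R^r}\{\Phi(p)+p\cdot x\}$. Rounding the minimizer shows that $|v-\bar v|\le\nu r$, which also bounds the values of $v$. The eigenvalues of $-\nabla^2\bar v$ lie in $[1/\nu,1/2]$. The function $\bar v(x)-p\cdot x$ is maximized at
\[
x^\circ=-\nabla\Phi(p)=K\nabla\Gamma(p/K)-Qp .
\]
If $\|p\|_\infty\le rK$, an integer point nearest to $x^\circ$ lies in the box. Comparing a demanded bundle $x$ with that point gives $\|x-x^\circ\|_2^2/(2\nu)\le2\nu r+r/16$. So $\eta=3\nu r$ suffices.

For intervals, let $E$ be the matrix with columns $\chi_{\{1,\dots,k\}}$. It has determinant $1$ and maps the strong substitutes type onto the interval type. Apply the construction to the $4H$-smooth function $u\mapsto\Gamma(E^{-\top}u)$, and give the bundle $Ex$ the value $v(x)$. The new demand at $p$ is $E$ times the old demand at $E^\top p$, and $\|E^\top p\|_\infty\le rK$. The claim follows with $EQE^\top$ and $r\eta$.
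\end{proof}

\begin{proposition}\label{prop:embed}
Let $\Gamma_1,\Gamma_2$ be $H$-smooth, let $A$ and $a$ have rational entries bounded by $H$, and let $\varepsilon>0$. Put
\[
F(u)=Au+a+\nabla\Gamma_1(u)+\nabla\Gamma_2(u).
\]
In the setting of either Theorem~\ref{thm:interval} or Theorem~\ref{thm:maximal}, there are a market and an integer $K$ such that:
\begin{itemize}
\item[\rm(i)] the market has $O(r)$ or $O(r^2)$ goods and buyers, respectively, and $K$ and all quantities are at most $\poly(r,H,1/\varepsilon)$;
\item[\rm(ii)] for $i=1,2$, only the valuation of buyer $i$ depends on $\Gamma_i$;
\item[\rm(iii)] an equilibrium exists, and in every equilibrium the prices of the main goods equal $Ku$ for some $u\in[-1,1]^r$ with
\begin{equation}\label{eq:vi}
u_j<1\ \Rightarrow\ F_j(u)\le\varepsilon,\qquad u_j>-1\ \Rightarrow\ F_j(u)\ge-\varepsilon .
\end{equation}
\end{itemize}
For $F(u)=Au+a$, simple buyers suffice.
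\end{proposition}

\begin{proof}
Take $Q$ and $\eta$ from Lemma~\ref{lem:buyer}, and let $K=\lceil(2\eta+2r^2+1)/\varepsilon\rceil$. Use the two buyers given by that lemma and a linear block for $A+2Q$. If $F(u)=Au+a$, omit these two buyers and use a block for $A$. The supply is $-\lfloor Ka\rfloor$ on the main goods and zero elsewhere.

For each main good, add a \emph{dealer}: a frictionless simple buyer with valuation $-K|x|$. Let her range exceed twice the sum of $\|s\|_\infty$ and the largest quantities of all non-dealers. The polytope $\sum_i\conv X_i$ is full-dimensional, is symmetric about $0$, and contains $2s$. So $s$ is interior to it.

In an equilibrium, every dealer is strictly inside her range. Hence the main prices are $Ku$ with $u\in[-1,1]^r$. The excess demand of the non-dealers is then within $\varepsilon K$ of $KF(u)$ in each main coordinate. Dealer $j$ does not sell if $u_j<1$, and does not buy if $u_j>-1$. This gives \eqref{eq:vi}.

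For existence, apply Fact~\ref{fact:kak} on $[-K,K]^r$ to the convexified excess demand of the non-dealers, using $Y(p)$ for the block. At the resulting point, excess demand is positive only at price $K$ and negative only at price $-K$. The dealers absorb it. Thus $0\in Z(p)$ for some $p$, and Lemma~\ref{lem:int} applies.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:interval} and~\ref{thm:maximal}}

We need only the following weak form of a theorem of Ganor, Karthik and P\'alv\"olgyi~\cite{GKP}.

\begin{fact}\label{fact:gkp}
There is a constant $\varepsilon_0\in(0,1)$ such that the following problem has randomized communication complexity $2^{\Omega(d)}$. Two players hold maps $G_1$ and $G_2$ from $[-\frac12,\frac12]^d$ to itself, with Lipschitz constant $\lambda=O(d)$ in the maximum norm. They must find $x$ with $\|G_2(G_1(x))-x\|_\infty\le\varepsilon_0$.
\end{fact}

\emph{Communication.} Assume $\lambda\ge1$, and put $\varepsilon=\varepsilon_0/(20\lambda)$. Extend each $G_i$ to $\R^d$ by first projecting onto the cube. Convolve it with a smooth product kernel supported on $[-\varepsilon/\lambda,\varepsilon/\lambda]^d$. The result $\tilde G_i$ takes values in the cube and is within $\varepsilon$ of $G_i$. Its first partial derivatives are bounded by $\lambda$, and its second ones by $O(\lambda^2/\varepsilon)$.

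Let $r=4d$, write $u=(x^1,y^1,x^2,y^2)$, and put $T=\lceil d\lambda/\varepsilon\rceil$. Let $\Gamma_i(u)=\tilde G_i(x^i)\cdot\sin y^i$, where sine and cosine act componentwise. Choose $a=0$ and the integer matrix $A$ so that
\begin{align*}
F_{y^i}(u)&=\tilde G_i(x^i)\circ\cos y^i-Ty^i,\\
F_{x^i}(u)&=\tilde G_i'(x^i)^\top\sin y^i+Ty^{3-i}-x^i,
\end{align*}
where $\tilde G_i'$ is the Jacobian. Proposition~\ref{prop:embed} applies with $H=\poly(d)$, and the market has bit length $O(\log d)$. Let $u$ satisfy \eqref{eq:vi}.

No coordinate of $y^i$ is $\pm1$, since $T-\frac12>\varepsilon$. Hence $\|F_{y^i}(u)\|_\infty\le\varepsilon$. It follows that $\|y^i\|_\infty\le1/T$, and then that $\|Ty^i-G_i(x^i)\|_\infty\le3\varepsilon$. The first term of $F_{x^i}(u)$ has norm at most $d\lambda/T\le\varepsilon$. So $F_{x^i}(u)$ is within $4\varepsilon$ of $G_{3-i}(x^{3-i})-x^i$.

Since $5\varepsilon<\frac12$, no coordinate of $x^i$ is $\pm1$ either. Therefore $\|G_{3-i}(x^{3-i})-x^i\|_\infty\le5\varepsilon$ for $i=1,2$, and
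\[
\|G_2(G_1(x^1))-x^1\|_\infty\le5\varepsilon(\lambda+1)\le\varepsilon_0 .
\]
The projection of $x^1$ onto the cube solves the problem in Fact~\ref{fact:gkp}. Player $i$ can simulate buyer $i$, and everything else is public. Finding an equilibrium price vector thus needs $2^{\Omega(d)}$ bits. We have $m=O(d)$ for intervals and $m=O(d^2)$ for a closed class.

\emph{PPAD-hardness.} For some constant $\varepsilon>0$, it is PPAD-hard to find an $\varepsilon$-well-supported Nash equilibrium of a polymatrix game with two actions per player and payoffs in $[0,1]$~\cite{DFHM}. Let player $j$ use her first action with probability $(1+u_j)/2$. The advantage of that action is an affine function $(Au+a)_j$, and the required condition is exactly \eqref{eq:vi}. Proposition~\ref{prop:embed} gives a market of simple buyers, which is constructed in polynomial time.

The last assertion of Theorem~\ref{thm:maximal} follows by combining the communication bound with Theorem~\ref{thm:auction}.\qed

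\section{Potential Functions}\label{sec:pot}

Consider a strong substitutes market with minimum equilibrium price vector $\underline p$. Oki and Sato~\cite[Problem~6.2]{OS} ask for a polyhedral convex function $L$ and positive vectors $d_p$. Their first requirement, with demand sets convexified as in their separable case, is
\begin{equation}\label{eq:pot}
\partial L(p)=-\,d_p^{-1}\circ Z(p)\qquad(0\le p\le\underline p),
\end{equation}
where the inverse is taken componentwise.

\begin{proposition}\label{prop:potential}
For every $\tau>0$, there is a market with two goods, four unit-demand buyers and a single linear tax of rate $\tau$ in which no $L$ and $d_p$ satisfy \eqref{eq:pot}.
\end{proposition}

\begin{proof}
Each good has one unit. Three buyers have no frictions and value each good at $10$. If some price is below $10$, all three demand a unit. Hence $\underline p\ge(10,10)$. The fourth buyer has values $10+\tau$ and $10$, and she pays $(1+\tau)p_1$ and $p_2$.

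Near $p^\circ=(1,1)$, every buyer demands exactly one unit, so $Z(p)$ lies on a line. It has more than one point at $p^\circ+\varepsilon u$ for all small $\varepsilon\ge0$, both for $u=(1,1)$ and for $u=(1,1+\tau)$. In the first case the first three buyers are indifferent between the goods, and in the second case the fourth is.

By \eqref{eq:pot}, $\partial L$ is a nondegenerate segment at all these points. Since $L$ is polyhedral, for small $\varepsilon>0$ the set $\partial L(p^\circ+\varepsilon u)$ is the face of $\partial L(p^\circ)$ on which the product with $u$ is largest. The segment $\partial L(p^\circ)$ is therefore orthogonal to both choices of $u$. This is impossible in the plane.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

Among closed classes of unimodular types, the strongly unimodular types form the largest one for which equilibria with frictions can be found with polynomial communication. The lower bound concerns classes. It does not say that each single type outside this class is hard on its own.

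Two questions remain open. The first is whether the auctioneer's computation can also be made polynomial. Polynomial query bounds for $\ell_1$- and $\ell_\infty$-contractions have recently been followed by polynomial-time algorithms~\cite{FK,CD,Fea}, and a similar step here would give a dichotomy between polynomial time and PPAD-hardness. The second is which restrictions on frictions keep interval markets tractable. Theorem~\ref{thm:interval} shows that no constant bound on tax rates is enough.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:int}}
Let $(x_i)_i$ be a vertex, and let $P_i$ be the smallest face of $\conv D_i(p)$ containing $x_i$. The direction spaces of the $P_i$ are linearly independent. Otherwise, we could move the $x_i$ in two opposite directions while preserving their sum.

Choose a vertex $y_i$ of $P_i$ and a basis of its direction space from $\cD$. The integer vector $s-\sum_iy_i=\sum_i(x_i-y_i)$ lies in the span of the union of these bases. By unimodularity and Cramer's rule, its coefficients are integers. So each $x_i$ is an integer point of $\conv D_i(p)$, and hence belongs to $D_i(p)$.\qed

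\subsection{Proof of Lemma~\ref{lem:poly}}
For $\varepsilon>0$, the polytope $P+[-\varepsilon,\varepsilon]^M$ is full-dimensional, and its edges are parallel to vectors of $\cD$. Each facet normal is orthogonal to $m-1$ independent vectors of $\cD$. By Cramer's rule, it can be scaled to lie in $\{0,\pm1\}^M$. Letting $\varepsilon\to0$ gives
\[
P=\{z:y\cdot z\le h(y)\text{ for all }y\in\{0,\pm1\}^M\setminus\{0\}\},
\]
where $h(y)=\max_{z\in P}y\cdot z$ is an integer. For each such $y$ we have $|y\cdot\xi|<1$ and $y\cdot\zeta\notin\Z$. The three claims follow.\qed

\subsection{Proof of Lemma~\ref{lem:path}}
Put $\delta=\pi'-\pi$, and let $W$ be the cone generated by $\{w\in\cD:\delta\cdot w\le0\}$. We first show that if $y'$ minimizes the product with $\delta$ over a $\cD$-polytope $P$, then $y'-y\in W$ for all $y\in P$. Take a minimizing vertex $y^\circ$. The edges at $y^\circ$ generate a cone containing $P-y^\circ$, so $y^\circ-y\in W$. Also $y'-y^\circ\in W$, since this vector is a combination of edges orthogonal to $\delta$. Adding the two proves the claim. By symmetry, $y'-y\in W$ also holds if $y$ is a maximizer and $y'\in P$ is arbitrary.

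Let $P_t$ be the convex hull of the demand set at $\pi+t\delta$. There are points $0=t_0<\dots<t_k=1$ such that $P_t$ is constant on each interval $(t_{i-1},t_i)$. Choose a bundle $y^i$ demanded on that interval, and put $y^0=x$ and $y^{k+1}=x'$. Then $y^i,y^{i+1}\in P_{t_i}$. For $i<k$, the bundle $y^{i+1}$ minimizes the product with $\delta$ over $P_{t_i}$, and $y^k$ maximizes it over $P_1$. Hence every difference $y^{i+1}-y^i$ lies in $W$, and so does their sum $x'-x$.\qed

\end{document}
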